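\documentclass{llncs}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumitem}

\newcommand{\score}{\mathrm{score}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\paranoskip}[1]{\noindent\textbf{#1}\quad}

\begin{document}

\pagestyle{plain}

\title{Best-Case Balanced Facilities on Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Place $k$ facilities on distinct vertices of a connected, unweighted graph with $n$ vertices, and let every vertex divide one unit of score evenly among its closest facilities. How balanced can the best placement be? We show that, for every such graph and every $2\le k\le n$, some placement of exactly $k$ facilities has all scores within a factor of $2^{O(\sqrt{\log k})}$ of $n/k$, both from above and from below. The factor depends neither on $n$ nor on the degrees. As a function of $k$ it is optimal, up to the constant in the exponent: for every large $k$ we construct a graph with $\Theta(k)$ vertices on which every placement gives some facility $2^{\Omega(\sqrt{\log k})}$ times the average score. We also show that a factor of $(\Delta+\log k)^{O(1)}$ suffices for maximum degree $\Delta$, and that a factor of $\Omega(\log k/\log\log k)$ can be necessary even when $n$ is arbitrarily large compared to $k$.
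\end{abstract}

\section{Introduction}\label{section:introduction}

Suppose that $k$ facilities, say servers or schools, are to be opened on distinct vertices of a connected graph $G$ with $n$ vertices. Every vertex uses its closest facility, and splits its demand evenly if there are several. The \emph{score} of a facility is the demand that it receives. A planner would like all scores to be near $n/k$, but controls only the locations.

David and Talmon~\cite{david2017balanced} studied graphs on which \emph{every} placement is balanced, with an emphasis on random graphs and expanders. A planner who is handed an existing network needs only \emph{one} balanced placement, but needs it on a graph which may be arbitrary. David and Talmon raised this best-case question at the end of their paper, and gave a tree on which two facilities cannot be balanced exactly. This leaves open whether approximate balance is always possible. It is not even obvious that the best ratio between the largest and the smallest score is bounded in terms of $k$.

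In this paper we determine the best guarantee that depends on $k$ alone, up to the constant in the exponent. Let the \emph{imbalance} $\beta(G,k)$ be the least $R$ such that some placement of $k$ facilities has all its scores between $n/(Rk)$ and $Rn/k$. We prove that, as $k$ grows,
\[
  \sup_G \beta(G,k)=2^{\Theta(\sqrt{\log k})},
\]
where $G$ ranges over the connected, unweighted graphs with at least $k$ vertices. Thus every such graph can be balanced up to a factor of $k^{o(1)}$, while no power of $\log k$ suffices for all of them.

The closest earlier guarantee that we know of is due to Honiden, Houle, and Sommer~\cite{honiden2009balancing} (we follow the account in~\cite[Appendix~C]{conroy2026balanced}): on a graph of maximum degree $\Delta$, one can choose $O(k\log n)$ sites whose Voronoi cells have at most $\Delta n/k$ vertices each. This is a good upper bound for small degrees, but it is vacuous for $\Delta\ge k$, and it neither fixes the number of sites nor bounds the cells from below. Conroy et al.~\cite{conroy2026balanced} determine, up to a constant, how evenly two of its own points can split a point set in $\mathbb{R}^d$. They also show that exponentially many sites (in $d$) may be needed to bring all cells below a quarter of the points. D\"urr and Thang~\cite{durr2007nash} observe that in a pure equilibrium of the Voronoi game all payoffs are within a factor of two of $n/k$; there, however, players may share a vertex, and equilibria need not exist. For algorithmic work on balanced locations, see~\cite{ducoffe2022balancing,marin2011discrete}.

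Our existence proof uses one external result, the theorem of Jiang, Munagala, and Wang~\cite{jiang2020stable} on approximately stable committees. It also borrows two classical ideas: harmonic numbers account for ties, as in Rosenthal's potential~\cite{rosenthal1973class}, and groups of vertices are merged as in the logarithmic method of Bentley and Saxe~\cite{bentley1980decomposable}.

\para{Initial Observations.}
On a star, any placement on the leaves is perfectly balanced. Adding a facility on the center destroys this, as the center takes every unoccupied leaf. Thus, a balanced placement may have to avoid the most attractive vertices. Closing an overloaded facility, though, may overload another one, and our lower bound comes from a graph on which this effect never stops.

Next, give the edges of the star distinct lengths. Then, in every placement, the facility nearest to the center has score $n-k+1$ and all others have score $1$. So no bound in terms of $k$ holds for graphs with edge lengths. Similarly, if ties are broken by a fixed order of the facilities, then the complete graph has these same scores. A positive result must therefore use both the unit lengths and the tie-breaking rule.

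\para{Overview of the Paper.}
Section~\ref{section:preliminaries} fixes the notation. In Section~\ref{section:upper} we prove the general upper bound (Theorem~\ref{thm:upper}), and then adapt the proof to graphs of small degree (Theorem~\ref{thm:degree}). In Section~\ref{section:lower} we prove the matching lower bound, on graphs with $\Theta(k)$ vertices (Theorem~\ref{thm:lower}), and a weaker lower bound on arbitrarily large graphs (Theorem~\ref{thm:large}). Section~\ref{section:outlook} lists some open questions.

\section{Preliminaries}\label{section:preliminaries}

\paranoskip{General preliminaries.}
Logarithms are to base $2$. We write $x^+=\max\{x,0\}$ and $h_t=1+\frac12+\dots+\frac1t$, with $h_0=0$. We abbreviate $S\cup\{a\}$ and $S\setminus\{a\}$ by $S+a$ and $S-a$.

\para{Graphs and neighborhoods.}
All graphs are finite, connected, and unweighted, and $V$ denotes the vertex set. The distance from a vertex $w$ to a set $Z$ is $d(w,Z)$, with $d(w,\emptyset)=\infty$. We let $N_j(Z)=\{v: d(v,Z)\le j\}$.

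\para{Facilities and scores.}
A \emph{placement} is a set $S\subseteq V$, whose members are called \emph{facilities}. The \emph{share} $s_w(a,S)$ is $1/t$ if $a$ is one of exactly $t$ members of $S$ closest to $w$, and is $0$ otherwise. We let $\score(a,S)=\sum_{w\in V}s_w(a,S)$. Adding facilities never increases the share of an existing one.

\para{Radii and levels.}
Suppose that each vertex $w$ of a set $W$ has an integer \emph{radius} $r_w\ge0$. The \emph{level} of a vertex or a set $Z$ for $w$ is $e_w(Z)=d(w,Z)-r_w$. The \emph{overlap} of the radii is $\max_{v\in V}|\{w\in W: e_w(v)<0\}|$. The next lemma is a special case of~\cite[Theorem~1]{jiang2020stable} (see Appendix~\ref{appendix:facts}). A version with an extra logarithmic factor goes back to Thorup and Zwick~\cite{thorup2001compact}.

\begin{lemma}\label{lem:radii}
For every $W\subseteq V$ and every integer $t\ge1$ there is a nonempty set $P$ of at most $32t$ vertices such that the radii $r_w=d(w,P)$, $w\in W$, have overlap at most $|W|/t$.
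\end{lemma}

The following count fails for graphs with edge lengths.

\begin{lemma}\label{lem:count}
If radii on $W$ have overlap at most $U-1$, then for every $Z\subseteq V$ and every integer $j\ge0$,
\[
  |\{w\in W: e_w(Z)\le j\}|\le U\,|N_{j+1}(Z)|.
\]
\end{lemma}

\begin{proof}
Let $e_w(Z)\le j$. If $w\in N_{j+1}(Z)$, charge $w$ to itself. Otherwise, take a shortest path from $w$ to $Z$ and charge $w$ to its vertex $v$ at distance $j+1$ from $Z$; then $e_w(v)<0$. Each vertex of $N_{j+1}(Z)$ is charged at most $U$ times.
\qed\end{proof}

\section{Balanced Placements}\label{section:upper}

In this section we prove our main result.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for every connected graph with $n$ vertices and every $2\le k\le n$, some placement $S$ of exactly $k$ facilities satisfies
\[
  2^{-c\sqrt{\log k}}\cdot\frac nk\;\le\;\score(a,S)\;\le\;2^{c\sqrt{\log k}}\cdot\frac nk
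  \qquad\text{for all }a\in S.
\]
\end{theorem}

We obtain $S$ by maximizing a potential. Vertices receive radii of small overlap, and a vertex is regarded as served if it has a facility at most $J$ levels beyond its radius. The potential rewards a facility for its load up to a threshold, and penalizes it above the threshold. At a maximum, the vertices on which a new facility would be overloaded turn out to form an expanding set. Because of this, multiplying $J$ by six divides our bound on the number of unserved vertices by a large factor $K$. About $\sqrt{\log k}$ such steps suffice, with both $J$ and $K$ of order $2^{O(\sqrt{\log k})}$. Once almost all vertices are served, two local changes bound the scores.

The case $k=n$ is trivial, so let $2\le k<n$. Put $u=n/k$, $m=\lceil\log k\rceil$, and $L=\lceil h_{3k}\rceil$. Until the end of the proof, $q\ge0$ and $K$ are arbitrary integers such that, with $J=6^q$,
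\begin{equation}\label{eq:K}
  K\ge\max\{(J+1)L+1,\;100(m+q+1)\}.
\end{equation}
In particular, $K\ge200$. All placements below have at most $3k$ facilities.

\subsection{Utilities}

Let $w$ have a radius, let $e=e_w(S)$, and let $t$ be the number of facilities closest to $w$. The \emph{utility} of $w$, with \emph{horizon} $J$, is
\[
  b_w(S)=\begin{cases}
    (J+1)L+1 & \text{if } e<0,\\
    (J-e)L+h_t & \text{if } 0\le e\le J,\\
    0 & \text{if } e>J.
  \end{cases}
\]
Note that $0\le b_w(S)\le K$. The next lemma holds for any horizon.

\begin{lemma}\label{lem:utility}
Let $a\notin S$, and let $\mu=b_w(S+a)-b_w(S)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $0\le\mu\le b_w(S+a)\,s_w(a,S+a)$.
\item If $e_w(S)\ge0$ and $e_w(a)\le J$, then $\mu\ge s_w(a,S+a)$.
\item $b_w(S+a)\,s_w(a',S+a)\le b_w(S)\,s_w(a',S)$ for every $a'\in S$.
\item $b_w(S'+a)-b_w(S')\ge\mu$ for every $S'\subseteq S$.
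\end{enumerate}
\end{lemma}

\begin{proof}
If $d(w,a)>d(w,S)$, then nothing changes. If $d(w,a)<d(w,S)$, then $a$ takes the whole share. Since $h_t\le L$, we have $\mu\ge0$ in this case, and $\mu\ge1$ under the assumption of~(ii). Finally, suppose that $a$ ties with $t$ facilities. If their level is outside $[0,J]$, then $\mu=0$. Otherwise $\mu=1/(t+1)$, which is the share of $a$, and $b_w(S)\ge1$ gives $(b_w(S)+\mu)/(t+1)\le b_w(S)/t$. This proves (i)--(iii).

For (iv) we may assume that $\mu>0$. If $d(w,a)<d(w,S)$, then $b_w(S'+a)=b_w(S+a)$ and $b_w(S')\le b_w(S)$. In the case of a tie, apply (ii) to $S'$.
\qed\end{proof}

To reach exactly $k$ facilities we need a supply of vertices which are worth adding. The next lemma provides one, at the price of forbidding an expanding set $Y$. Its proof is in Appendix~\ref{appendix:padding}.

\begin{lemma}\label{lem:padding}
There are a set $Y\subseteq V$ and a function $\Gamma$ on placements such that:
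\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item $|Y|\le K^2k$, and $|N_2(Y')|\ge K^2|Y'|$ for every $Y'\subseteq Y$.
\item $0\le\Gamma(S+a)-\Gamma(S)\le K\cdot\score(a,S+a)$ whenever $a\notin S$.
\item If $S\subseteq Z\subseteq V\setminus Y$, $|Z|\le2k$, and $Z\ne V$, then some $v\notin Y\cup Z$ satisfies $\Gamma(S+v)-\Gamma(S)\ge u/K^7$.
\end{enumerate}
\end{lemma}

\subsection{The Potential}

Fix $Y$ and $\Gamma$ as in Lemma~\ref{lem:padding}, and let
\[
  \rho=K^4u,\qquad g=\lceil K^9u\rceil,\qquad U=Kg,\qquad C=K^5g.
\]
A \emph{configuration} consists of a placement $S\subseteq V\setminus Y$ with $0\le|S|\le2k$, and of a family of disjoint nonempty sets of vertices, called \emph{groups}. Each group has a \emph{rank} $i\in\{0,\dots,m\}$ and at most $2^ig$ members. Its members have radii in $\{0,\dots,n\}$, with overlap at most $g$ within the group. Vertices in groups are \emph{active}. The others are \emph{idle}; they form a set $X$ and have utility $0$.

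Let $B(S)=\sum_w b_w(S)$. The \emph{load} of $a\in S$ is $\ell(a,S)=\sum_w b_w(S)\,s_w(a,S)$, so the loads sum to $B(S)$. Define
\begin{equation}\label{eq:psi}
  \Psi=\sum_{a\in S}\min\{\ell(a,S),\,2C-\ell(a,S)\}
      =B(S)-2\sum_{a\in S}(\ell(a,S)-C)^+.
\end{equation}
For $0\le i\le q$, let $D_i$ be the set of active $w$ with $e_w(S)>6^i$. Let $\kappa_i$ be the least size of a set $P$ such that $e_w(P)\le6^i$ for all $w\in D_i$; we call such a set a \emph{cover} of $D_i$. Covers exist, since $D_i$ is one. The \emph{potential} of the configuration is
\begin{align*}
  \Phi={}&\Psi+\frac{\Gamma(S)}{2K}-\rho\,(|S|-k)^+-g\sum_{i=0}^q\kappa_i-K^3|X|\\
  &-K^2g\sum_{\text{groups }W}(m+1-\mathrm{rank}(W))\,2^{\mathrm{rank}(W)}.
\end{align*}
We call $\rho\,(|S|-k)^+$ the \emph{penalty}. We use four moves, which apply to any configuration.

\para{Move 1 (changing a vertex).}
Changing the radius or the status of one vertex changes the loads by at most $K$ in total, and hence changes $\Psi$ by at most $K$. Making an active vertex idle increases no $\kappa_i$, so it costs at most $K+K^3\le2K^3$. A group that becomes empty is discarded, which only increases $\Phi$.

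\para{Move 2 (adding facilities).}
Call a nonempty set $A\subseteq V\setminus(S\cup Y)$ \emph{admissible} if $|S\cup A|\le2k$ and $\ell(a,S\cup A)\le C$ for all $a\in A$. Adding it increases no old load, by Lemma~\ref{lem:utility}(iii). By the second form of~\eqref{eq:psi}, $\Psi$ thus grows by at least $B(S\cup A)-B(S)\ge0$. Moreover, $\Gamma$ does not decrease and no $\kappa_i$ increases. The penalty grows by at most $\rho|A|$.

\para{Move 3 (deleting a facility).}
Let $a\in S$ have score $\sigma$ and load $\ell\le K\sigma$, and let $\mu=B(S)-B(S-a)\ge0$. When $a$ is deleted, no other load decreases, and their sum grows by $\ell-\mu$. By the first form of~\eqref{eq:psi}, the change in $\Psi$ is at least
\[
  -\min\{\ell,2C-\ell\}-(\ell-\mu)=\mu-2\min\{\ell,C\}.
\]
The term $\Gamma/(2K)$ drops by at most $\sigma/2$. A vertex $w$ enters $D_i$ only if $a$ was its unique closest facility and $e_w(a)\le6^i$. So each $\kappa_i$ grows by at most one.

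\para{Move 4 (closing a facility).}
Delete $a$, and make idle the active vertices whose unique closest facility was $a$. There are at most $\sigma$ of them. Now no $\kappa_i$ increases, so, leaving the penalty aside, the cost is at most $2K\sigma+\sigma/2+2K^3\sigma\le3K^3\sigma$.

\medskip
There are finitely many configurations. From now on we fix one which maximizes $\Phi$.

\begin{lemma}\label{lem:basic}
We have $|X|<g$, $|S|\le k$, and $\rho\kappa_i\le2|D_i|/K^2$ for every $i$. The radii of all active vertices together have overlap at most $U-1$.
\end{lemma}

\begin{proof}
If $|X|\ge g$, form a group of rank $0$ from $g$ idle vertices, with radii from Lemma~\ref{lem:radii} for $t=1$. Adding the set $P$ of that lemma to the old covers shows that each $\kappa_i$ grows by at most $32$. We gain $K^3g$ and lose at most $(K+32(q+1)+K^2(m+1))g$, which contradicts maximality by~\eqref{eq:K}.

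Suppose that two groups have the same rank $i$. Merge them into a group of rank $i'=\min\{i+1,m\}$; its size is at most $2^{i'}g$, where for $i=m$ we use $2^mg\ge n$. Give it radii from Lemma~\ref{lem:radii} for $t=2^{i'}$. The last term of $\Phi$ gains $K^2g2^{i'}$, while the other terms lose at most $(K+32(q+1))g2^{i'}$, a contradiction. So the ranks are distinct, and the total overlap is at most $(m+1)g\le U-1$.

If $|S|>k$, then some facility has score less than $u$. Closing it saves $\rho$ in the penalty and costs less than $3K^3u<\rho$, a contradiction.

Finally, let $\kappa_i\ge1$. Assign each $w\in D_i$ to a member $p$ of a smallest cover with $e_w(p)\le6^i$. Some member receives at most $|D_i|/\kappa_i$ vertices, and making these idle decreases $\kappa_i$. Hence $g\le2K^3|D_i|/\kappa_i$, and $\rho/g\le K^{-5}$ gives the claim.
\qed\end{proof}

For any placement $S'$ and any $a\in S'$, it follows that
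\begin{equation}\label{eq:marginal}
  B(S')-B(S'-a)\;\ge\sum_{w\text{ active},\;e_w(a)\le J}s_w(a,S')\;-\;U.
\end{equation}
Indeed, fewer than $U$ active vertices have $e_w(a)<0$. Every other vertex with a positive term in the sum has $e_w(S'-a)\ge e_w(a)\ge0$, so Lemma~\ref{lem:utility}(ii) applies to it.

\subsection{Heavy Vertices}

Call $v\notin S\cup Y$ \emph{heavy} if $\ell(v,S+v)>C$, and let $H$ be the set of heavy vertices. A heavy vertex cannot be added alone, but several of them might share their load. Maximality rules this out, and so heavy vertices attract many distinct vertices.

\begin{lemma}\label{lem:heavy}
We have $|H|<k$ and $S\cup H\ne V$. For every $H'\subseteq H$, at least $K^2U|H'|/2$ active vertices $w$ satisfy $d(w,H')\le d(w,S)$.
\end{lemma}

\begin{proof}
Let $H'\subseteq H$ have at most $k$ vertices and no admissible subset. Starting from $S\cup H'$, we can delete the members of $H'$ one at a time, each with load above $C$ when it is deleted. For such a member, the sum in~\eqref{eq:marginal} exceeds $C/K$. Since $C/K-U\ge C/(2K)$, we get
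\begin{equation}\label{eq:peel}
  B(S\cup H')-B(S)\ge\frac{C}{2K}\,|H'|.
\end{equation}
Suppose that $H$ has an admissible subset of size at most $k$, and let $A$ be a smallest one. By the definition of $H$, we have $|A|\ge2$. Applying~\eqref{eq:peel} to $A$ without one of its vertices gives $B(S\cup A)-B(S)\ge C|A|/(4K)>\rho|A|$. Then Move~2 increases $\Phi$, a contradiction.

So~\eqref{eq:peel} holds for all $H'\subseteq H$ of size at most $k$. Its left-hand side is at most $Kn<Ck/(2K)$, whence $|H|<k$. Only active vertices with $d(w,H')\le d(w,S)$ contribute to the left-hand side, each at most $K$. As $C/(2K^2)=K^2U/2$, the last claim follows. Finally, if $S\cup H=V$, then $H\ne\emptyset$ because $k<n$, and only members of $H$ satisfy $d(w,H)\le d(w,S)$. This contradicts the last claim.
\qed\end{proof}

\begin{lemma}\label{lem:depth}
$|D_q|\le K^{13-q}\,n$.
\end{lemma}

\begin{proof}
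Let $F=H\cup Y$ and $F_j=\{v: N_j(v)\subseteq F\}$. These sets shrink as $j$ grows, and $N_{j'}(F_j)\subseteq F_{j-j'}$ for $j'\le j$. Put
\[
  z_i=|D_i|+U|F_{6^i}|.
\]
Then $z_0\le n+U(K^2+1)k\le K^{13}n$, so it suffices to show that $z_{i+1}\le z_i/K$ for $i<q$. Fix such an $i$, and let $j=6^i$ and $F^*=F_{2j+1}$.

We first bound $|F^*|$. An active vertex $w$ with $d(w,H\cap F^*)\le d(w,S)$ either lies in $D_i$ or has $e_w(F^*)\le j$. Since $N_{j+1}(F^*)\subseteq F_j$, Lemma~\ref{lem:count} shows that there are at most $z_i$ such vertices. Lemma~\ref{lem:heavy} now gives $U|H\cap F^*|\le2z_i/K^2$. Also $N_2(F^*)\subseteq F_j$, so Lemma~\ref{lem:padding}(a) gives $U|Y\cap F^*|\le z_i/K^2$. Together,
\begin{equation}\label{eq:interior}
  U|F^*|\le3z_i/K^2.
\end{equation}

Next we bound $|D_{i+1}|$. Let $P$ be a smallest cover of $D_i$, and assign each $w\in D_{i+1}\subseteq D_i$ to some $p\in P$ with $e_w(p)\le j$. Let $P'$ consist of the members of $P$ which receive more than $\rho$ vertices. Consider $p\in P'$ and $v\in N_{5j}(p)$. Every $w$ assigned to $p$ has $e_w(v)\le6j<e_w(S)$, and $6j\le J$. Hence $v\notin S$, and $B(S+v)-B(S)>\rho$ by Lemma~\ref{lem:utility}(ii). If $v$ were not in $F$, then $\{v\}$ would be admissible and adding it would increase $\Phi$. Thus $P'\subseteq F_{5j}$, and so $N_{j+1}(P')\subseteq F_{4j-1}\subseteq F^*$. By Lemmas~\ref{lem:count} and~\ref{lem:basic} and by~\eqref{eq:interior},
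\[
  |D_{i+1}|\le\rho\kappa_i+U|F^*|\le5z_i/K^2.
\]
Since $F_{6j}\subseteq F^*$, we conclude that $z_{i+1}\le8z_i/K^2\le z_i/K$.
\qed\end{proof}

\subsection{Bounding the Scores}

\begin{lemma}\label{lem:scores}
If $|D_q|\le u$, then $|S|=k$ and all scores lie between $u/K^{12}$ and $K^{15}u$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:heavy}, we may apply Lemma~\ref{lem:padding}(c) with $Z=S\cup H$. The resulting vertex $v$ is not heavy, so $\{v\}$ is admissible. Leaving the penalty aside, adding $v$ increases $\Phi$ by at least $u/(2K^8)$. If $|S|<k$, then no penalty is incurred, a contradiction. Hence $|S|=k$.

Let $a\in S$ have score $\sigma$. Add $v$, and then close $a$, whose score is by then at most $\sigma$. The result has $k$ facilities and no penalty. By maximality, $3K^3\sigma\ge u/(2K^8)$, so $\sigma\ge u/K^{12}$.

For the upper bound, return to the maximizing configuration. A vertex that contributes to $\sigma$ but not to the sum in~\eqref{eq:marginal} is idle or lies in $D_q$. Hence
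\[
  B(S)-B(S-a)\ge\sigma-|X|-|D_q|-U\ge\sigma-3U.
\]
By Move~3, deleting $a$ changes $\Phi$ by at least
\[
  (\sigma-3U)-2C-\sigma/2-(q+1)g\;\ge\;\sigma/2-2C-4U.
\]
This cannot be positive, so $\sigma\le5C\le K^{15}u$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $q=\lceil\sqrt{\log k}\rceil+13$, and let $K$ be the least integer satisfying~\eqref{eq:K}. Then $K=2^{O(\sqrt{\log k})}$ and $K^{q-13}\ge6^{q(q-13)}\ge k$. Lemma~\ref{lem:depth} gives $|D_q|\le u$, and Lemma~\ref{lem:scores} completes the proof.
\qed\end{proof}

When the degrees are small there are no heavy vertices, and a constant horizon suffices.

\begin{theorem}\label{thm:degree}
If $G$ is connected, has $n$ vertices and maximum degree $\Delta$, and $2\le k\le n$, then $\beta(G,k)\le(\Delta+\log k)^{O(1)}$.
\end{theorem}

\begin{proof}
Let $q=0$, so that $J=1$, and let $K$ be the least integer satisfying~\eqref{eq:K} and $K\ge\Delta^2+1$. Then $|N_2(v)|\le K$ for all $v$, so $Y=\emptyset$ by Lemma~\ref{lem:padding}(a). By Lemma~\ref{lem:count}, at most $UK$ active vertices have $e_w(v)\le1$. Hence $\ell(v,S+v)\le K^2U<C$, and $H=\emptyset$.

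It follows that every $p\in V$ satisfies $e_w(p)\le1$ for at most $\rho$ vertices $w\in D_0$, since otherwise $p\notin S$ and adding $p$ would increase $\Phi$. Thus $|D_0|\le\rho\kappa_0\le2|D_0|/K^2$, so $D_0=\emptyset$ and Lemma~\ref{lem:scores} applies.
\qed\end{proof}

\section{Unbalanced Graphs}\label{section:lower}

In Lemma~\ref{lem:depth}, the relevant distance grows by a constant factor each time the number of vertices involved drops by a large factor. We now show that this can actually happen, and that it can force an overload.

\begin{theorem}\label{thm:lower}
For every sufficiently large $k$ there is a connected graph $G$ with $2k\le n\le9k$ vertices on which every nonempty placement of at most $k$ facilities has a score larger than $2^{\sqrt{(\log k)/8}-2}$. In particular, $\beta(G,k)=2^{\Omega(\sqrt{\log k})}$.
\end{theorem}

\begin{proof}
The graph consists of many \emph{arms} and one \emph{tunnel}. Some arm has few facilities. If no facility is overloaded, this forces a long part of that arm to be empty, which in turn forces the tunnel to be empty. The vertices of the tunnel then overload whichever facilities they reach first.

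Let $s$ be the largest integer with $s(8s+14)\le\log k$; then $s>\sqrt{(\log k)/8}-2$. Put $R=2^s$ and $t=2s+2$, so that $2^t=4R^2$. Let $p$ be the power of two with $2k\le R^2p^2<8k$. Then $p\ge R^{4s+6}=R^{2t+2}$ and $\log p=O(s^2)$. The graph has a root $o$ and the following parts, in which every layer is an independent set.

\begin{description}
\item[Arms.] There are $R^2$ identical arms, each with layers $A_0,\dots,A_{2^t+1}$. The layer $A_0$ consists of the $p^2$ points of the affine plane of order $p$. The layer $A_1$ consists of the $p^2/R^2$ lines in $p/R^2$ of its parallel classes, and each of these lines is adjacent to its points. We let $|A_2|=pR^2$, and $|A_{2^i+1}|=R^{2(t-i)+4}$ for $1\le i\le t$. All other layers are single vertices. For $j\ge1$, the layers $A_j$ and $A_{j+1}$ are completely joined.

\item[Connectors.] The $x$th arm, $1\le x\le R^2$, is attached to $o$ by a path with $R^2+x$ new vertices. One end of the path is adjacent to $o$, and the other to the whole last layer of the arm.

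\item[Tunnel.] The tunnel has layers $T_1,\dots,T_\lambda$. Consecutive layers are completely joined, and $T_1$ is joined to $o$. Writing $\tau_j=|T_1|+\dots+|T_j|$, we let $|T_j|=\max\{1,\lfloor\tau_{j-1}/(2R)\rfloor\}$, and we stop at the first $\lambda$ with $\tau_\lambda>2Rp^2$.
\end{description}

Once $\tau_j\ge2R$, each further layer multiplies it by at least $1+1/(4R)$. Hence $\lambda=O(Rs^2)$, so $\lambda\le R^2$ for large $k$. Also $\tau_\lambda\le3Rp^2$, and an arm has $(1+o(1))p^2$ vertices. Thus $R^2p^2\le n\le(1+o(1))R^2p^2$, which gives $2k\le n\le9k$.

Suppose that $1\le|S|\le k$ and that all scores are at most $R$. Call a set \emph{free} if it contains no facility. We repeatedly use the following fact: if all closest facilities of all vertices of $W$ lie in $Z$, then $|W|\le R|Z|$. Fix an arm with at most $k/R^2\le p^2/2$ facilities.

\medskip\noindent\textbf{Step 1: $A_1$ and $A_2$ are free.}
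Let $Q=A_0\setminus S$, so that $|Q|\ge p^2/2$. In the plane, each point lies on $p+1$ lines and each pair of points on one. Summing over all $p^2+p$ lines $l$ therefore gives
\[
  \sum_l\Bigl(|Q\cap l|-\frac{|Q|}{p}\Bigr)^2=p|Q|-\frac{|Q|^2}{p}\le\frac{p^3}{4}.
\]
So at most $4p$ lines contain fewer than $p/4$ points of $Q$. Points have degree $p/R^2$ in $G$, so a facility on any other line would have score at least $R^2/4>R$. Hence $|S\cap A_1|\le4p$.

A facility in $A_2$ would be adjacent to at least $p^2/(2R^2)$ unoccupied vertices of $A_1$, each of degree at most $2pR^2$. Its score would be at least $p/(4R^4)>R$. So $A_2$ is free. If $A_1$ were not free, then the closest facilities of the vertices of $A_2$ would lie in $(S\cap A_1)\cup A_3$. This set has at most $5p$ vertices, whereas $|A_2|>5pR$. So $A_1$ is free.

\medskip\noindent\textbf{Step 2: $A_1,\dots,A_{2^t+1}$ are free.}
Suppose that $A_1,\dots,A_{2^i+1}$ are free, where $0\le i<t$. Outside these layers, the vertices within distance $2^i$ of a vertex of $A_{2^i+1}$ are exactly those of $Z=A_{2^i+2}\cup\dots\cup A_{2^{i+1}+1}$. If $Z$ were not free, we would get
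\[
  |A_{2^i+1}|\le R|Z|\le R\bigl(|A_{2^{i+1}+1}|+4R^2\bigr)\le2R\,|A_{2^{i+1}+1}|.
\]
But $|A_{2^i+1}|\ge R^2|A_{2^{i+1}+1}|$. The claim follows by induction.

\medskip\noindent\textbf{Step 3: the tunnel is free.}
Let $\delta=d(o,S)$, and suppose that $\delta\le\lambda$. We claim that $o$ has at most $R^2+1$ closest facilities. This is clear if $\delta=0$. Otherwise, since $\delta\le R^2$, the vertices at distance $\delta$ from $o$ are those of $T_\delta$ and one vertex of each connector. If $T_\delta$ contains a facility, then it contains all closest facilities of $T_1\cup\dots\cup T_{\delta-1}$. So $\tau_{\delta-1}\le R|T_\delta|$, which forces $|T_\delta|=1$. This proves the claim.

Now consider the $R^4$ vertices in the last layer of the fixed arm. They have a facility within distance $2R^2+1+\delta\le4R^2$, while $A_0$ is at distance $4R^2+1$. By Step~2, their closest facilities are therefore outside the arm. These are either the first facility on the connector, or the facilities closest to $o$. Hence $R^4\le R(R^2+1)$, which is false. So $\delta>\lambda$.

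\medskip\noindent\textbf{Step 4: the tunnel causes an overload.}
The closest facilities of every tunnel vertex are now at distance exactly $\delta$ from $o$. The connectors have distinct lengths. So, for each $j$, the vertices at this distance include the layer $A_j$ of at most one arm. They also include at most one vertex of each connector, and hence number at most $2p^2$. This gives $\tau_\lambda\le2Rp^2$, a contradiction.
\qed\end{proof}

In these graphs the facilities occupy a constant fraction of the vertices. The next theorem, proved in Appendix~\ref{appendix:large}, shows that a constant imbalance cannot be guaranteed even when they occupy a vanishing fraction.

\begin{theorem}\label{thm:large}
For every sufficiently large $k$ there are arbitrarily large connected graphs on which every placement of $k$ facilities has a score of $\Omega(\log k/\log\log k)\cdot n/k$.
\end{theorem}

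\section{Outlook}\label{section:outlook}

We end with three questions which our results leave open.

\para{Few facilities on a large graph.}
Theorem~\ref{thm:upper} is tight as a bound in $k$ alone, but we have not determined the dependence on $n/k$. For fixed $k$ and $n\to\infty$, the worst imbalance lies between $\Omega(\log k/\log\log k)$ and $2^{O(\sqrt{\log k})}$. Is it polylogarithmic in $k$?

\para{Finding balanced placements.}
Our proof uses exact optimization, notably in the choice of $Y$, and we do not claim an efficient algorithm. Can a placement as in Theorem~\ref{thm:upper} be found in polynomial time?

\para{Restricted networks.}
The graphs of Section~\ref{section:lower} have large degrees and are far from planar. Is the imbalance bounded by a constant on planar graphs, or on graphs of bounded degree?

\appendix

\section{Useful Facts}\label{appendix:facts}

\begin{theorem}[Jiang, Munagala, and Wang~\cite{jiang2020stable}]\label{thm:jmw}
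Let $W$ be a finite nonempty set of voters. Suppose that each voter has a complete and transitive preference over the subsets of a finite set of candidates, and weakly prefers every set to its subsets. Then, for every integer $M\ge1$, there is a set $P$ of at most $M$ candidates such that each nonempty set $P'$ is strictly preferred to $P$ by fewer than $32|P'||W|/M$ voters.
\end{theorem}

To obtain Lemma~\ref{lem:radii}, let the candidates be the vertices, let $w$ rank sets by their distance from $w$, and take $M=32t$ and $P'=\{v\}$. If $W$ or $P$ is empty, take any single vertex for $P$.

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:padding}}\label{appendix:padding}

\begin{proof}
If $u<K^4$, take $Y=\emptyset$ and $\Gamma(S)=|S|$. Every facility has score at least $1$, so (a)--(c) hold.

Now let $\eta=u/K^4\ge1$. Lemma~\ref{lem:radii}, with $W=V$ and $t=K^4k$, gives a set $P$ with $|P|\le32K^4k$ and radii of overlap at most $\eta$. These radii are used only in this proof, and Lemma~\ref{lem:count} applies to them with $2\eta$ in place of $U$. Let $b_w$ be the corresponding utilities with horizon $1$; they are at most $2L+1\le K$. Put $\Gamma(S)=\sum_{w\in V}b_w(S)$. Then (b) follows from Lemma~\ref{lem:utility}(i). Define
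\[
  M(Y)=\max\{\Gamma(Z): Z\subseteq V\setminus Y,\ |Z|\le2k\},
\]
and choose $Y\subseteq V$ to minimize $M(Y)+u|Y|/10$.

\medskip\noindent\textbf{Property (a).}
Comparing $Y$ with the empty set gives $u|Y|/10\le Kn$, that is, $|Y|\le10Kk$. Let $Y'\subseteq Y$. Removing the members of $Y'$ from a set attaining $M(Y\setminus Y')$ affects only the utilities of vertices with $e_w(Y')\le1$. By minimality and Lemma~\ref{lem:count},
\[
  u|Y'|/10\le M(Y\setminus Y')-M(Y)\le2K\eta\,|N_2(Y')|.
\]
Hence $|N_2(Y')|\ge K^3|Y'|/20\ge K^2|Y'|$.

\medskip\noindent\textbf{Property (c).}
By Lemma~\ref{lem:utility}(iv), we may assume that $S=Z$. Let $\theta=u/K^7$, and suppose that $\Gamma(Z+v)-\Gamma(Z)<\theta$ for all $v\notin Y\cup Z$. Let $Z'$ attain $M(Y\cup Z)$. Call a vertex $w$ \emph{exceptional} if it is of one of the following three types.

\begin{enumerate}
\item $e_w(Z)<0$. There are at most $2k\eta=2n/K^4$ such vertices.

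\item $e_w(Z)>1$. Assign each such $w$ to a closest $p\in P$, so that $e_w(p)=0$. If $p$ receives at least $\theta$ vertices, then $N_1(p)\subseteq Y\cup Z$, by Lemma~\ref{lem:utility}(ii) and our assumption. Applying Lemma~\ref{lem:count} with $j=0$ to the set of these $p$, we see that the number of vertices of this type is at most
\[
  \theta|P|+2\eta\,|Y\cup Z|\le\frac{32n}{K^3}+\frac{(20K+4)n}{K^4}\le\frac{53n}{K^3}.
\]

\item $\sum_{v\in Z'}(b_w(Z+v)-b_w(Z))\ge1/4$. These sums are nonnegative and total at most $2k\theta$, so there are at most $8n/K^7$ such vertices.
\end{enumerate}

Altogether, at most $n/K^2$ vertices are exceptional. Let $w$ be any other vertex. Since $0\le e_w(Z)\le1$ and $w$ is not of the third type, no member of $Z'$ is strictly closer to $w$ than $Z$ is. Let $t$ and $t'$ be the numbers of members of $Z$ and of $Z'$ at distance $d(w,Z)$ from $w$. Then $t'/(t+1)<1/4$, so $t'\le t/2$. Consequently $b_w(Z)-b_w(Z')\ge h_t-h_{t'}\ge1/2$, also when $t'=0$. Summing over all vertices,
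\[
  M(Y)-M(Y\cup Z)\ge\Gamma(Z)-\Gamma(Z')\ge\frac12\Bigl(n-\frac{n}{K^2}\Bigr)-\frac nK>\frac n4.
\]
Since $u|Z|/10\le n/5$, the set $Y\cup Z$ contradicts the choice of $Y$.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}\label{appendix:large}

\begin{proof}
We attach long paths to a graph whose edge densities have product form, as in the model of Chung and Lu~\cite{chung2002connected}. Let
\[
  t=\Bigl\lfloor\frac{\log k}{10\log\log k}\Bigr\rfloor,\qquad
  \Lambda=\lceil\log k\rceil^4,\qquad M=\lceil2k/t\rceil,\qquad N=tM.
\]
Then $2k\le N\le3k$ and $\Lambda^{2t}=o(M)$. Take $t$ disjoint copies $V_1,\dots,V_t$ of $\mathbb{Z}_M$. For $i<j$, join $V_i$ and $V_j$ by a regular bipartite graph of degree $d_{ij}=d_{ji}\in[\Lambda^{i+j},2\Lambda^{i+j}]$ whose biadjacency matrix has second singular value at most $d_{ij}/t$. To obtain one, put each element of $\mathbb{Z}_M$ in a set $I$ independently with probability $3\Lambda^{i+j}/(2M)$, and join $x\in V_i$ to $x+I\subseteq V_j$. By Bernstein's inequality, with high probability $|I|$ is in the required range and all nontrivial character sums over $I$ are $O(\sqrt{|I|\log M})=o(|I|/t)$.

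Extend each of these $N$ \emph{base} vertices to a pendant path with $y$ vertices in all, where $y$ is arbitrary. The graph is connected, and $n/k=Ny/k\le3y$.

Fix a placement of $k$ facilities. The \emph{depth} of a base vertex is its distance to the first facility on its path, or $\infty$ if there is none. At least $N/2$ paths have no facility, and their vertices use only first facilities of other paths. If at most $M$ depths are finite, then some score is at least $Ny/(2M)=ty/2$, and we are done.

Otherwise, let $\delta$ be the least integer such that some class $V_i$ has at least $M/t$ vertices of depth at most $\delta$. Take the largest such $i$, and let $A\subseteq V_i$ be the set of these vertices. Let $Z$ consist of $V_i$, the vertices of depth at most $\delta$ in the later classes, and the vertices of depth less than $\delta$ in the earlier classes. By the choice of $\delta$ and $i$, we have $|Z|\le2M$.

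Let $\alpha=|A|/M\ge1/t$. For $j\ne i$, the singular value bound gives
\[
  \sum_{w\in V_j}\bigl(|N_1(w)\cap A|-\alpha d_{ij}\bigr)^2\le(d_{ij}/t)^2\alpha M.
\]
So all but $4M/t$ vertices of $V_j$ have at least $\Lambda^{i+j}/(2t)$ neighbors in $A$. They have at most $4\Lambda^{i+j-1}$ neighbors in $V_1\cup\dots\cup V_{i-1}$, which is fewer. Hence at least $N/2-5M\ge N/3$ base vertices $w$ have infinite depth and more neighbors in $A$ than in the earlier classes.

Such a vertex $w$ has a facility within distance $\delta+1$. If one of its closest facilities lies on the path of some $v\notin Z$, then $v$ must be a neighbor of $w$, of depth $\delta$, in an earlier class. In that case every neighbor of $w$ in $A$ also provides a closest facility. So at least half of the demand of the path of $w$ goes to the first facilities on the paths of $Z$. One of these has score at least $(Ny/6)/(2M)=ty/12\ge(t/36)\cdot n/k$.
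\qed\end{proof}

\end{document}
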